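# Lower bounds for finite termination at singular solutions of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented weak sharpness gives finite termination of individual feasible sequences, even for nonconvex solution sets. We bound from below the set of starting points on which this condition, or any other, cannot give termination. We treat maximal hypomonotone equilibrium problems in $\mathbb R^n$, with a constant step size below the reciprocal of the hypomonotonicity modulus. Solutions are assumed Lyapunov stable, which is automatic for semialgebraic weakly convex programs.

Near a solution with a homological singularity of index $q$, the starting points from which the proximal point method never terminates have positive $(n-q)$-dimensional Hausdorff measure. The same holds for gradient projection on Lipschitz variational inequalities. If the singularity also satisfies an aperture condition, the starting points for which the proximal point method has not terminated after $k$ steps have volume at least $c\theta^{qk}$. We determine the best possible $\theta$, both for equilibrium problems and for programs, and the two values differ. Among semialgebraic weakly convex programs whose solution set is a complementarity set, a set of sparse vectors or a set of low-rank matrices, the largest possible codimension of the nonterminating set of the proximal point method is $1$, $1$ and $2$, respectively.

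**Keywords.** Equilibrium problems · Augmented weak sharpness · Regular normal cone · Proximal point method · Finite termination · Lower bounds

## 1 Introduction

We consider the equilibrium problem $EP(\phi,S)$:
$$\text{Find}\quad \bar x\in S\quad\text{such that}\quad \phi(\bar x,y)\ge0,\quad\forall y\in S.$$
Here $S\subset\mathbb R^n$ is closed and convex, and $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies $\phi(x,x)=0$ on $S$. The solution set is denoted by $\bar S$. For an iteration $x^{k+1}=Gx^k$ that fixes every solution, put
$$E_k=\{x\in\mathbb R^n\mid G^kx\notin\bar S\},\qquad E=\bigcap_{k\ge0}E_k .$$
We call $E$ the *exceptional set*. It consists of the starting points from which the iteration does not terminate finitely.

The classical theory gives conditions under which $E$ is empty. Rockafellar [13] obtained one for the proximal point method at a unique solution. Ferris [9] and Burke and Ferris [5] treated weak sharp minima, and Marcotte and Zhu [12] treated variational inequalities. In the opposite direction, Bauschke et al. [3] showed that Rockafellar's condition is necessary for even convex functions on the line with a unique minimizer. They also advocated *best-case* estimates, which say how slow a method must be.

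Wang, Zhao, Song and Hu [16] introduced augmented weak sharpness, a condition on the problem and the sequence together. Under it, a feasible sequence terminates finitely if its projected subgradients tend to zero [16, Theorem 5.1]. The solution set may be nonconvex. In [16, Example 4.1] it consists of two perpendicular rays, and the condition is verified for sequences that avoid a small square at the corner. This leads to our question: how small can the excluded set be made, if we may use any sufficient condition and any problem with the same solution set?

Suppose that the operator of the problem is maximal $\rho$-hypomonotone, that the step size $\lambda$ satisfies $t=\lambda\rho<1$, and that the solutions are stable. Theorem 5.1 shows that $E$ has positive $(n-q)$-dimensional measure near every $q$-singular solution (Definition 3.1). If this solution has aperture $\gamma$, the proximal point method also satisfies
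$$\operatorname{vol}(E_k)\ge c\Big(\frac{1-t}{\mu}\Big)^{qk}.$$
For equilibrium problems $\mu=1+2t\sin\gamma/(1-\sin\gamma)$. For weakly convex programs $\mu$ is the positive root of
$$\mu^2-t(1+2\tan^2\gamma)\mu-(1-t)=0 .$$
For the proximal point method, the dimension and both values of $\mu$ are optimal for all $1\le q<n$, $\gamma$ and $t$. For the solution set of [16, Example 4.1], the volume bound holds without stability (Theorem 5.2). Each bound applies to every problem in its class, so these are best-case estimates in the sense of [3].

The topological part of the proof follows the retract principle of Ważewski [17]. The closest work we know is that of Szafraniec [15], which relates the trajectories of an analytic gradient flow converging to a critical point to the cohomology of the real Milnor fibre. Davis and Drusvyatskiy [6] bound a set of bad starting points from above, by showing that proximal methods almost always avoid active strict saddles. To our knowledge, lower bounds on the dimension of $E$ or the volume of $E_k$ in terms of the solution set have not been given before.

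Section 2 fixes the assumptions. Section 3 defines singular solutions and studies the iterations near them. Section 4 constructs the extremal examples. Section 5 proves the lower bounds and their corollaries, and Section 6 concludes.

## 2 Preliminary

We write $B$ for the closed unit ball, $\mathcal H^s$ for Hausdorff measure and $P_C$ for the projection onto $C$. The subdifferential $\partial$, the tangent cone $T_C$, the normal cone $N_C$ and the regular normal cone $\hat N_C=T_C^\circ$ are those of [14]. Cycles and boundaries refer to reduced singular homology with coefficients in $\mathbb Z_2$.

Put $A(x)=\partial_y\phi(x,x)+N_S(x)$ for $x\in S$, and $A(x)=\emptyset$ otherwise. Throughout the paper we assume:

**(H)** The set $\bar S$ is nonempty and closed, and $0\in A(z)$ for all $z\in\bar S$. The operator $A+\rho I$ is maximal monotone for some $\rho>0$. The step size $\lambda$ satisfies $t:=\lambda\rho\in(0,1)$.

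The conditions on $A$ hold in the following two special cases.

**Example 2.1.** In the program $(MP)$, $\phi(x,y)=f(y)-f(x)$, where $f:\mathbb R^n\to\mathbb R$ and $f+\frac\rho2\|\cdot\|^2$ is convex. We normalize $\min_Sf=0$. The program is *semialgebraic* if $f$ and $S$ are.

**Example 2.2.** In the variational inequality $(VIP)$, $\phi(x,y)=\langle F(x),y-x\rangle$, where $F:\mathbb R^n\to\mathbb R^n$ is $\rho$-Lipschitz.

The proximal point map is $J=(I+\lambda A)^{-1}$. By Minty's theorem it is single-valued on $\mathbb R^n$ and $(1-t)^{-1}$-Lipschitz. The letter $G$ denotes either $J$ or, for $(VIP)$, the gradient projection map $P_S\circ(I-\lambda F)$. Put $h=I$ in the first case and $h=I-\lambda F$ in the second. Then $h-I$ is $t$-Lipschitz, $h$ is a homeomorphism of $\mathbb R^n$, and
$$y=Gx\iff h(x)-h(y)\in\lambda A(y).\tag{2.1}$$
Starting points range over $\mathbb R^n$, and all later iterates are feasible. For $x\notin E$, let $\pi(x)\in\bar S$ be the point at which the iteration terminates.

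We call $\bar S$ *stable* if, for every $z\in\bar S$ and $\varepsilon>0$, all sequences starting close enough to $z$ stay within $\varepsilon$ of $z$. In that case $\pi$ is continuous on $\mathbb R^n\setminus E$. Indeed, if $G^kx=z\in\bar S$ and $x'$ is near $x$, then $G^kx'$ is near $z$, and so are all later iterates.

**Remark 2.1.** In $(MP)$, the proximal iterates satisfy, for $k\ge1$,
$$f(x^k)-f(x^{k+1})\ge\frac{\|x^k-x^{k+1}\|^2}{2\lambda},\qquad \operatorname{dist}(0,A(x^{k+1}))\le\frac{\|x^k-x^{k+1}\|}{\lambda}.$$
For a semialgebraic program, a sequence satisfying these inequalities stays in any prescribed ball around a global minimizer, provided that its first point and first value are close enough to the minimizer and the minimum [2, Theorem 2.12]. Since $J$ and $f$ are continuous, $\bar S$ is stable for every semialgebraic $(MP)$.

**Remark 2.2.** The same inequalities give $\operatorname{dist}(0,A(x^k))\to0$ in every $(MP)$. This is the projected subgradient condition of [16, Theorem 5.1]. Moreover, augmented weak sharpness imposes nothing on a terminating sequence. Hence, for the proximal point method in $(MP)$, $E$ is exactly the set of starting points for which augmented weak sharpness fails.

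## 3 Singular points of the solution set

The following notion depends only on the set $\bar S$.

**Definition 3.1.** Let $1\le q\le n$ and $z\in\bar S$. Suppose that there are a closed set $\Sigma$ with $z\in\Sigma\subset\bar S$, an open neighborhood $V$ of $z$, and an open set $W\supset(\bar S\cap V)\setminus\Sigma$ with this property: every neighborhood $U$ of $z$ contains a $(q-1)$-cycle $\zeta$ of $(\bar S\cap V)\setminus\Sigma$ that does not bound in $W$. We call $z$ *$q$-singular* if, in addition, one of the following holds.

(a) $\Sigma=\{z\}$, and $\hat N_{\bar S}(z)$ is not a linear subspace of dimension $n-q$.

(b) Each $\zeta$ can be chosen to bound in $U\setminus\Sigma$, and there are $\gamma\in(0,\pi/2)$ and $\varepsilon_0>0$ such that
$$\operatorname{dist}(x,\bar S)\le\sin\gamma\,\operatorname{dist}(x,\Sigma),\quad\forall x\in V,\tag{3.1}$$
$$\operatorname{dist}(x,\bar S)\ge\varepsilon_0\operatorname{dist}(x,\Sigma),\quad\forall x\in V\setminus W.\tag{3.2}$$

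In case (b) we say that $z$ has *aperture* $\gamma$.

**Proposition 3.1.** *(i) Suppose that, near $z$, the set $\bar S$ is a topological manifold without boundary or a real analytic set, of dimension $q\ge1$ at $z$. If $\hat N_{\bar S}(z)$ is not a subspace of dimension $n-q$, then $z$ is $q$-singular.*

*(ii) Suppose that $\bar S$ agrees near $z$ with $z+Z$, where $Z$ is a closed semialgebraic cone with $Z^\circ=\{0\}$. If $1\le q<n$ and $\tilde H_{q-1}(Z\setminus\{0\})\ne0$, then $z$ is $q$-singular with aperture $\gamma$, where $\sin\gamma=\max_{\|x\|=1}\operatorname{dist}(x,Z)$.*

*Proof.* (i) For a suitable $V$, the set $\bar S\cap V$ is homeomorphic to an open cone with vertex $z$ over a compact polyhedron $\Lambda$, and $\tilde H_{q-1}(\Lambda)\neq0$. For a manifold, $\Lambda$ is a sphere. For an analytic set, this follows because it is triangulable [11] and its $q$-simplices form a cycle modulo $2$ [4].

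The set $(\bar S\cap V)\setminus\{z\}\cong\Lambda\times(0,1)$ is locally compact and locally contractible. It is therefore a retract of an open set $W$ [7, IV.8.12]. A nonzero class of $\Lambda$ has representatives arbitrarily near $z$, and none of them bounds in $W$.

(ii) Take $z=0$ and $\Sigma=\{0\}$. Choose an open subset of the unit sphere that retracts onto the intersection of $Z$ with the sphere, and let $W$ consist of its positive multiples. Compactness gives (3.2). We have $0<\sin\gamma<1$ because $Z\ne\mathbb R^n$ and $Z^\circ=\{0\}$, and (3.1) follows by homogeneity. A nonbounding cycle of $Z\setminus\{0\}$ can be scaled into any ball around $0$. It bounds in the punctured ball because $q<n$. ∎

### 3.1 The general case

We first describe how an iteration can arrive at a given solution.

**Proposition 3.2.** *Let $z\in\bar S$.*

*(i) Every $a\in A(z)$ satisfies $\langle a,z'-z\rangle\le\rho\|z'-z\|^2$ for all $z'\in\bar S$. In particular, $Gx=z$ implies $h(x)-h(z)\in\hat N_{\bar S}(z)$.*

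*(ii) There is $\delta>0$ such that $\|x-z\|<\delta$ and $G^2x=z$ imply $Gx=z$.*

*Proof.* Part (i) follows from $0\in A(z')$, the monotonicity of $A+\rho I$ and (2.1).

For (ii), let $C$ be the closed cone generated by $A(z)$. Let $D$ be the compact set of unit vectors within distance $t$ of $C$. As $t<1$, every $d\in D$ satisfies $\langle a,d\rangle>0$ for some $a\in A(z)$. By compactness there is $\alpha>0$ such that every $d\in D$ satisfies $\langle a,d\rangle\ge\alpha$ for some $a\in A(z)$.

Suppose that $y=Gx\ne z$ and $Gy=z$. Then $h(y)-h(z)\in C$, so $d=(y-z)/\|y-z\|$ lies in $D$. Monotonicity and (2.1) give
$$\lambda\alpha\le\langle h(x)-h(y),d\rangle+t\|y-z\|.$$
The right side tends to $0$ as $x\to z$. Hence this situation cannot occur for $x$ near $z$. ∎

**Proposition 3.3.** *Let $\bar S$ be stable and let $O,W$ be open. Let $\zeta$ be a $(q-1)$-cycle in $\bar S\cap O\cap W$ that bounds in $O$ but not in $W$.*

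*(i) If $\pi(O\setminus E)\subset W$, then $\mathcal H^{n-q}(E\cap O)>0$.*

*(ii) There are a compact set $K\subset O$ and $c>0$ such that the sets $Y_k=\{x\in K\mid G^kx\notin W\}$ satisfy $\operatorname{vol}(Y_k+rB)\ge cr^q$ for all $k$ and all $r\in(0,1]$.*

*Proof.* Let $|\zeta|$ be the support of $\zeta$, and choose $\varepsilon>0$ with $|\zeta|+\varepsilon B\subset W$. Stability and compactness give $\delta>0$ such that
$$\|G^kx-p\|\le\varepsilon\quad\text{whenever }p\in|\zeta|,\ \|x-p\|\le2\delta,\ k\ge0.\tag{3.3}$$
A singular chain in $O$ with boundary $\zeta$ defines a finite $q$-dimensional complex $X$, a continuous map $g:X\to O$ and a chain $\xi$ in $X$. These satisfy $g_\#\partial\xi=\zeta$ and $g(|\partial\xi|)=|\zeta|$. Decrease $\delta$ so that $g(X)+2\delta B\subset O$. Choose a piecewise linear map $\tilde g$ uniformly within $\delta$ of $g$. Put $\Gamma=\tilde g(X)$ and $K=\Gamma+\delta B$.

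Fix $a\in\delta B$. Let $\Phi$ be $G^k$, or let $\Phi$ be $\pi$ if $\Gamma+a$ misses $E$. The map $g'=\Phi\circ(\tilde g+a)$ is continuous, and by (3.3) it is within $\varepsilon$ of $g$ on $|\partial\xi|$. The linear homotopy shows that $\zeta$ is homologous in $W$ to $\partial g'_\#\xi$. Since $\zeta$ does not bound in $W$, we get $\Phi(\Gamma+a)\not\subset W$.

Thus $Y=Y_k$ meets $\Gamma+a$ for every $a\in\delta B$. Under the hypothesis of (i), so does $Y=E\cap O$. In both cases
$$\delta B\subset Y-\Gamma .$$
For $r\le1$, the set $\Gamma$ is covered by at most $Cr^{-q}$ balls of radius $r$. Hence $\operatorname{vol}(\delta B)\le Cr^{-q}\operatorname{vol}(Y_k+rB)$, which proves (ii). If $E\cap O$ is covered by balls of radii $r_i\le1$, the same inclusion gives
$$\operatorname{vol}(\delta B)\le\sum_iCr_i^{-q}\operatorname{vol}(2r_iB).$$
So $\sum_ir_i^{n-q}$ has a positive lower bound, which proves (i). ∎

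### 3.2 The proximal point case

For $\gamma\in(0,\pi/2)$, put $s=\sin\gamma$ and $\kappa=\tan^2\gamma$, so that $s^2=\kappa/(1+\kappa)$. Define
$$\mu_{EP}=1+\frac{2ts}{1-s},$$
and let $\mu_{MP}$ be the positive root of
$$\mu^2-t(1+2\kappa)\mu-(1-t)=0.\tag{3.4}$$
Evaluating this polynomial at $1$ and at $1+2t\kappa$ shows that $1<\mu_{MP}<1+2t\kappa<\mu_{EP}$. Put
$$\theta_{EP}=\frac{1-t}{\mu_{EP}},\qquad\theta_{MP}=\frac{1-t}{\mu_{MP}},\qquad c_0=\frac1{\sqrt2\,\mu_{EP}}.$$

The next proposition limits the speed at which the iterates can approach $\Sigma$. Its second part combines subgradient inequalities into a quadratic potential, in the spirit of performance estimation [8].

**Proposition 3.4.** *Let $\Omega$ be a union of components of $\mathbb R^n\setminus\bar S$. Let $\Sigma\subset\bar S$ be closed and nonempty, and write $d_\Sigma=\operatorname{dist}(\cdot,\Sigma)$. Suppose that the proximal iterates $x^0,\dots,x^{k-1}$ lie in $\Omega$, where $k\ge1$. Then $x^k\in\operatorname{cl}\Omega$.*

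*Suppose also that $\operatorname{dist}(w,\bar S)\le s\,d_\Sigma(w)$ whenever $w\in\Omega$ and $\|w-x^{j+1}\|\le\|x^j-x^{j+1}\|/t$ for some $j<k$. Then*
$$d_\Sigma(x^k)\ge c_0\,\mu^{-k}d_\Sigma(x^0)\tag{3.5}$$
*holds with $\mu=\mu_{EP}$. In $(MP)$ it holds with $\mu=\mu_{MP}$.*

*Proof.* Consider one step $y=Jx$ with $x\in\Omega$. If $x\neq y$, put
$$m=y+\frac{x-y}{2t},\qquad R=\frac{\|x-y\|}{2t}.$$
For $z\in\bar S$, monotonicity gives $\langle x-y,y-z\rangle+t\|y-z\|^2\ge0$, which says that $\|m-z\|\ge R$. The open ball with center $m$ and radius $R$ therefore misses $\bar S$. It contains $x$, so it lies in $\Omega$. Hence $y\in\operatorname{cl}\Omega$ and
$$R\le s\,d_\Sigma(m)\le s\,(d_\Sigma(y)+R).$$
It follows that
$$d_\Sigma(x)\le d_\Sigma(y)+2tR\le\mu_{EP}\,d_\Sigma(y).\tag{3.6}$$
These conclusions are trivial if $x=y$. This proves the assertions for general problems.

In $(MP)$, rescale $f$ so that $\rho=1$, and define
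$$\Psi=2\kappa\,d_\Sigma^2-2f .$$
We claim that
$$\Psi(y)\ge\kappa\,d_\Sigma(y)^2,\qquad\text{and}\qquad\Psi(x)\le\mu_{MP}^2\Psi(y)\ \text{ if }x\in S.\tag{3.7}$$
Place the origin at a point of $\Sigma$ nearest to $y$. Put $w=y+(x-y)/t$, and now let $R^2=2f(y)+\|w-y\|^2$. Here $R>0$ because $x\notin\bar S$. Since $w-y\in A(y)$, weak convexity gives
$$2f(\xi)\ge R^2-\|\xi-w\|^2,\quad\forall\xi\in S,\tag{3.8}$$
with equality at $\xi=y$. So the open ball with center $w$ and radius $R$ misses $\bar S$. It contains $x$, because $\|x-w\|=(1-t)\|y-w\|<R$. Hence $w\in\Omega$, and $\sigma:=s^2\|w\|^2-R^2\ge0$.

With $p=w/(1+\kappa)$, we have the identity
$$Q(\xi):=2\kappa\|\xi\|^2+\|\xi-w\|^2-s^2\|w\|^2=\kappa\|\xi\|^2+(1+\kappa)\|\xi-p\|^2 .$$
By (3.8), $\Psi(y)=Q(y)+\sigma$, and $\Psi(x)\le Q(x)+\sigma$ if $x\in S$. The first part of (3.7) follows. Since $x=(1-t)y+t(1+\kappa)p$,
$$\begin{pmatrix}\sqrt\kappa\,x\\ \sqrt{1+\kappa}\,(x-p)\end{pmatrix}=\begin{pmatrix}1+t\kappa&t\sqrt{\kappa(1+\kappa)}\\ t\sqrt{\kappa(1+\kappa)}&t(1+\kappa)-1\end{pmatrix}\begin{pmatrix}\sqrt\kappa\,y\\ \sqrt{1+\kappa}\,(p-y)\end{pmatrix}.$$
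The matrix is symmetric, with trace $t(1+2\kappa)>0$ and determinant $t-1$. By (3.4) its norm is $\mu_{MP}$. Thus $Q(x)\le\mu_{MP}^2Q(y)$. As $\sigma\ge0$ and $\mu_{MP}>1$, this completes (3.7).

The points $x^1,\dots,x^k$ are feasible, and $f\ge0$ on $S$. Therefore
$$2\kappa\,d_\Sigma(x^k)^2\ge\Psi(x^k)\ge\mu_{MP}^{2-2k}\Psi(x^1)\ge\kappa\,\mu_{MP}^{2-2k}d_\Sigma(x^1)^2 .$$
Applying (3.6) to the first step gives (3.5). ∎

## 4 Some examples

In this section $G=J$. Except in Example 4.5, we take $\rho=1$ and $\lambda=t$.

**Example 4.1 (complementarity).** Let $f(x)=x_1x_2$ and $S=\mathbb R^2_+$. The solution set is $L=\{x\ge0\mid x_1x_2=0\}$. For $y$ in the open quadrant, $y=Jx$ is equivalent to
$$x_1-x_2=(1-t)(y_1-y_2),\qquad x_1+x_2=(1+t)(y_1+y_2).$$
Hence
$$E_k=\Big\{x\ \Big|\ |x_1-x_2|<\Big(\frac{1-t}{1+t}\Big)^k(x_1+x_2)\Big\},\tag{4.1}$$
and $E$ is the open diagonal ray. After a change of sign, the same computation applies to [16, Example 4.1] in the third quadrant. A sum of $m$ copies has solution set $L^m\subset\mathbb R^{2m}$ and an exceptional set of dimension $2m-1$.

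**Example 4.2 (low rank and sparsity).** Let $Z$ be the set of real $m\times l$ matrices of rank at most $r$, where $1\le r<m\le l$. We use the Frobenius norm and write $\sigma_1\ge\dots\ge\sigma_m$ for the singular values.

Every matrix $z$ of rank $r-1$ is a $2$-singular point of $Z$. To see this, let $\Sigma$ consist of the matrices of rank less than $r$, and let $W=\{\sigma_r>\sigma_{r+1}\}$. The Eckart–Young theorem gives (3.1) with $\tan^2\gamma=m-r$, and (3.2) with $\varepsilon_0=1/\sqrt2$. In suitable orthonormal bases, $z=\operatorname{diag}(z_0,0)$ with $z_0$ invertible of order $r-1$. For small $\delta>0$, consider the disc
$$\{\operatorname{diag}(z_0,\delta X,0)\mid X\in\mathbb R^{2\times2},\ X=X^T\succeq0,\ \operatorname{tr}X=1\}.$$
It misses $\Sigma$, and its boundary $\zeta$ lies in $Z$. The spans of the first $r$ left singular vectors form a vector bundle over $W$. Along $\zeta$ this bundle is the sum of a trivial bundle and a Möbius bundle. Its first Stiefel–Whitney class is thus nonzero on $\zeta$, so $\zeta$ does not bound in $W$.

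Next let $g$ be the convex conjugate of $w\mapsto\frac12\sum_{i\le r}\sigma_i(w)^2$, and let $f=g-\frac12\|\cdot\|^2$ on $S=\mathbb R^{m\times l}$. This is the known envelope of the rank constraint [10]; see [1] for its vector analogue. The function $g$ is the closed convex hull of the restriction of $\frac12\|\cdot\|^2$ to $Z$. Hence $f$ is finite, semialgebraic, nonnegative and zero on $Z$. Moreover, $y=Jx$ means that
$$x=(1-t)y+tw\quad\text{for some $w$ with}\quad y\in\partial g^*(w)=\operatorname{conv}P_Z(w).$$

Suppose that $y\notin Z$. Then $P_Z(w)$ is not a singleton, so $\sigma_r(w)=\sigma_{r+1}(w)>0$ and $\|y\|<\|w\|$. In particular $x\ne y$, which shows that $\bar S=Z$. The matrices $y$ and $w$ have a common ordered singular value decomposition, with $\sigma_i(y)\le\sigma_i(w)$. Consequently
$$\|y\|\le\|x\|,\qquad\sigma_r(x)-\sigma_{r+1}(x)=(1-t)\big(\sigma_r(y)-\sigma_{r+1}(y)\big).$$
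Iterating gives $E\subset\{\sigma_r=\sigma_{r+1}>0\}$, a semialgebraic set of codimension $2$.

The same construction applies to vectors in $\mathbb R^m$ with at most $r$ nonzero entries, with $\sigma_i$ the ordered absolute values of the entries. Then $E$ lies in a finite union of hyperplanes. A point $z$ with support $\{1,\dots,r-1\}$ is $1$-singular. Indeed, the segment from $z+\delta e_r$ to $z+\delta e_{r+1}$ misses $\Sigma$, and its endpoints lie in different components of $W$.

The next two examples realize the rates $\theta_{MP}$ and $\theta_{EP}$. Let $1\le q<n$, write $x=(u,v)\in\mathbb R^q\times\mathbb R^{n-q}$, and put $\tau=\tan\gamma$ and
$$\Omega_\gamma=\{(u,v)\mid\|u\|<\tau\|v\|\},\qquad f_0(u,v)=\tfrac12\max\{0,\kappa\|v\|^2-\|u\|^2\}.$$
The function $f_0+\frac12\|\cdot\|^2$ is convex. The cone $Z_\gamma=\mathbb R^n\setminus\Omega_\gamma$, with its vertex removed, deforms onto the unit sphere of $\mathbb R^q$. By Proposition 3.1(ii), its vertex is $q$-singular with aperture $\gamma$. We call $\|u\|/\|v\|$ the *slope* of $x$.

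**Proposition 4.1.** *Suppose that $\bar S=Z_\gamma$. Suppose that, for some $\varepsilon>0$ and all $(u,v)\in\Omega_\gamma$, every element of $A(u,v)$ has the form $(-\alpha u,\beta v)$ with $\varepsilon\le\alpha\le1$ and $\beta\ge0$. Then $\bar S$ is stable and $E\subset\{u=0\}$. For every $\eta>0$ there is $k_0$ such that, if $k\ge k_0$ and $x^0\in E_k$, then $x^0,\dots,x^{k-k_0}$ have slope less than $\eta$.*

*Proof.* If $x^{j+1}\in\Omega_\gamma$, then
$$u^j=(1-t\alpha)u^{j+1},\qquad v^j=(1+t\beta)v^{j+1}.\tag{4.2}$$
So for $x^0\in E_k$, the slope of $x^j$ is at most $\tau(1-t\varepsilon)^{k-j}$. This proves everything except stability.

A nonzero solution has $u\ne0$, so it has a neighborhood that misses some $E_k$. Its stability follows from the continuity of $J,\dots,J^k$. By (4.2), iterates in $\Omega_\gamma$ have norm at most $\|x^0\|/\cos\gamma$. The terminal step multiplies the norm by at most $(1-t)^{-1}$. Hence the origin is also stable. ∎

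**Example 4.3 (the optimal program).** Let $\mu=\mu_{MP}$, and for $r\ge0$ define
$$g(r)=(1+\kappa)\sup_{i\in\mathbb Z}\big(\mu^ir-\tfrac12\mu^{2i}\big).$$
This function is convex and nondecreasing, and $2g(r)\le(1+\kappa)r^2$. Its breakpoints are $r_i=\mu^i(1+\mu)/2$, and its derivative on $(r_{i-1},r_i)$ is $(1+\kappa)\mu^i$. As $\mu<1+2\kappa$, every subgradient of $g$ at $r>0$ is at least $r$.

Equation (3.4) can be written as
$$(\mu-1+t)(1+\mu)=2t(1+\kappa)\mu.\tag{4.3}$$
It gives
$$\frac{2g(r_i)}{r_i^2}=\frac{4(1+\kappa)\mu}{(1+\mu)^2}=1+\nu,\qquad\text{where }\ \nu=\frac{(2-t)(\mu-1)}{t(1+\mu)}\in(0,\kappa].$$
Since $g$ is affine between breakpoints, $2g(r)\ge(1+\nu)r^2$ for all $r\ge0$.

Take $S=\mathbb R^n$, $\varepsilon=\nu/(2\kappa)$ and
$$f(x)=\max\big\{\varepsilon f_0(x),\ g(\|v\|)-\tfrac12\|x\|^2\big\}.$$
Then $f+\frac12\|\cdot\|^2$ is convex. Also $\varepsilon f_0\le f\le f_0$, so $\bar S=Z_\gamma$. In $\Omega_\gamma$, every subgradient of $f$ is a convex combination of $(-\varepsilon u,\varepsilon\kappa v)$ and vectors $(-u,(a/\|v\|-1)v)$ with $a\in\partial g(\|v\|)$. Thus Proposition 4.1 applies.

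Where the slope is less than $\eta=\sqrt{\nu/2}$, only the second term of the maximum is active. If $x^{j+1}$ lies there, then
$$u^j=(1-t)u^{j+1},\qquad\|v^j\|\in(1-t)\|v^{j+1}\|+t\,\partial g(\|v^{j+1}\|).$$
By (4.3), $\|v^{j+1}\|>r_i$ then implies
$$\|v^j\|>(1-t)r_i+t(1+\kappa)\mu^{i+1}=r_{i+1}.$$
For $x^0\in E_k$ and $l=k-k_0\ge0$, it follows that $\|v^0\|\ge\mu^{l-1}\|v^l\|$. So the slope of $x^0$ is at most $\eta\mu\,\theta_{MP}^{\,l}$, and
$$\operatorname{vol}(E_k\cap B)\le C\theta_{MP}^{qk}.\tag{4.4}$$

**Example 4.4 (nearly optimal equilibrium problems).** Fix $1<b<(1+s)/(1-s)$. This range ensures that $(b-1)^2<4b\tau^2$. For $\eta\in(0,\tau)$, put
$$\xi=\|u\|,\qquad\sigma=\|v\|,\qquad m=\frac{\max\{0,\tau\sigma-\xi\}}{\tau-\eta},$$
$$F(u,v)=\Big(-\min\{\xi,\eta m\}\frac u\xi,\ \ (b-1)\min\{\sigma,m\}\frac v\sigma\Big),$$
where a component is zero if its denominator is zero. The map $F$ is continuous and vanishes on $Z_\gamma$.

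We show that $I+F$ is monotone for small $\eta$. It acts on the radii by the piecewise linear map
$$(\xi,\sigma)\mapsto\big(\xi-\min\{\xi,\eta m\},\ \sigma+(b-1)\min\{\sigma,m\}\big),$$
whose components are nonnegative. The matrix of this map is $\operatorname{diag}(0,b)$ for $\xi\le\eta\sigma$ and the identity for $\xi\ge\tau\sigma$. On the remaining sector it tends, as $\eta\to0$, to
$$\begin{pmatrix}1&0\\-(b-1)/\tau&b\end{pmatrix},$$
whose symmetric part is positive definite. So the planar map is monotone on $\mathbb R^2_+$ for small $\eta$. For unit vectors $e,e'$ and numbers $a,a',\xi,\xi'\ge0$,
$$\langle ae-a'e',\xi e-\xi'e'\rangle\ge(a-a')(\xi-\xi').$$
Applying this to both blocks shows that $I+F$ is monotone.

Now take $S=\mathbb R^n$, $\varepsilon\in(0,1)$ and
$$\phi(x,y)=(1-\varepsilon)\langle F(x),y-x\rangle+\varepsilon\big(f_0(y)-f_0(x)\big).$$
Then $A+I=(1-\varepsilon)(I+F)+\varepsilon(I+\partial f_0)$ is maximal monotone. Every point of $Z_\gamma$ is a solution and a zero of $A$. At $x\in\Omega_\gamma$, the function $\phi(x,\cdot)$ has a nonzero gradient of the form required in Proposition 4.1. Hence $\bar S=Z_\gamma$, and that proposition applies.

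Where the slope is less than $\eta$, (4.2) holds with $\alpha=1$ and $\beta=(1-\varepsilon)(b-1)+\varepsilon\kappa$. So the points of $E_k$ have slope $O(\theta^k)$, and
$$\operatorname{vol}(E_k\cap B)\le C\theta^{qk},\qquad\text{where }\ \theta=\frac{1-t}{1+t\beta}.\tag{4.5}$$
As $\varepsilon\to0$ and $b\to(1+s)/(1-s)$, this $\theta$ tends to $\theta_{EP}$.

**Example 4.5 (stability is needed for $E\neq\emptyset$).** Let $S=[0,1]^2$ and $f(x)=x_1\omega(x_2)$, where $\omega(r)=r^6(2+\sin(1/r))$ and $\omega(0)=0$. After a smooth cutoff away from $S$, the gradient of $f$ is $\rho$-Lipschitz for some $\rho$. Near the origin $\bar S$ agrees with $L$, so the origin is $1$-singular by Proposition 3.1(i). Nevertheless $E=\emptyset$.

Indeed, a nonterminating sequence would lie in $(0,1]^2$ for $k\ge1$. The zeros of $\omega'$ accumulate at $0$, so we may choose one, $c$, with $0<c<x^1_2$. If $x_2^{k+1}<c\le x_2^k$, then
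$$x_2^k-x_2^{k+1}=\lambda\,\partial_2f(x^{k+1})\le t\,(c-x_2^{k+1}),$$
which is impossible. So $x_2^k\ge c$ for all $k\ge1$. Then $x_1^k$ decreases by at least $\lambda\min_{[c,1]}\omega>0$ at each step, a contradiction.

## 5 Lower bounds for finite termination

**Theorem 5.1.** *Assume (H), and let $\bar S$ be stable for $G$. Let $z\in\bar S$ be $q$-singular, and let $U$ be an open neighborhood of $z$.*

*(i) $\mathcal H^{n-q}(E\cap U)>0$.*

*(ii) If $G=J$ and $z$ has aperture $\gamma$, then there is $c>0$ such that*
$$\operatorname{vol}(E_k\cap U)\ge c\,\theta_{EP}^{qk},\quad\forall k\ge1.$$
*In $(MP)$ the same holds with the larger number $\theta_{MP}$.*

*(iii) For $G=J$ and all $1\le q<n$, $\gamma\in(0,\pi/2)$ and $t\in(0,1)$, none of the numbers $n-q$, $\theta_{EP}$ and $\theta_{MP}$ can be increased.*

*Proof.* Let $\Sigma,V,W$ be as in Definition 3.1.

(i) Consider first case (a). Put $N=\hat N_{\bar S}(z)$ and
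$$U_0=\{x\mid\|h(x)-h(z)\|<r\},\qquad O=\{x\in U_0\mid h(x)-h(z)\notin N\}.$$
Choose $r$ so small that $U_0\subset U$ and that all sequences starting in $U_0$ stay in $V$ and in the ball of Proposition 3.2(ii).

For small $r$ we also have $(\bar S\cap U_0)\setminus\{z\}\subset O$. Otherwise there are solutions $z_j\to z$, $z_j\neq z$, with $h(z_j)-h(z)\in N$. A limit $d$ of the directions $(z_j-z)/\|z_j-z\|$ then satisfies $\operatorname{dist}(d,N)\le t<1$. But $d\in T_{\bar S}(z)\subset N^\circ$, so this distance equals $1$, a contradiction.

The set $O$ is homeomorphic to an open ball around $0$ with the closed convex cone $N$ removed. If $N$ is not a subspace, choose a short $e\in N$ with $-e\notin N$. The ball with $N$ removed is then star-shaped about $-e$. If $N$ is a subspace, its codimension $j$ differs from $q$, and $O$ has the homotopy type of a $(j-1)$-sphere. In both cases $\tilde H_{q-1}(O)=0$. So the cycle $\zeta$ that Definition 3.1 provides in $U_0$ bounds in $O$.

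Let $x\in O$. Then $x\neq z$, and $Gx\ne z$ by Proposition 3.2(i). By Proposition 3.2(ii) and induction, no iterate equals $z$. Hence $\pi(O\setminus E)\subset(\bar S\cap V)\setminus\{z\}\subset W$, and Proposition 3.3(i) applies.

Consider now case (b). Let $z'\in\Sigma\cap V$ and $a\in A(z')$. For small $r>0$, Proposition 3.2(i) and (3.1) give
$$r\|a\|=\operatorname{dist}(z'+ra,\bar S)\le r\|a\|\sin\gamma .$$
So $A(z')=\{0\}$, and by (2.1) the only point mapped to $z'$ is $z'$ itself. Choose an open ball $U_0\subset U$ around $z$ such that sequences starting in it stay in $V$, and put $O=U_0\setminus\Sigma$. Sequences starting in $O$ never meet $\Sigma$, so $\pi(O\setminus E)\subset W$. Proposition 3.3(i) applies again.

(ii) Keep the notation of case (b). By stability we may shrink $U_0$ so that, along every sequence starting in it, the balls $x^{j+1}+t^{-1}\|x^j-x^{j+1}\|B$ lie in $V$. Take $K$ and $Y_k$ from Proposition 3.3(ii). Since $K$ is compact and misses $\Sigma$, we have $d_0:=\min_Kd_\Sigma>0$.

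Let $x\in Y_k$. The point $J^kx$ lies in $V$, but neither in $W$ nor in $\Sigma$. It is therefore not a solution, and neither is any earlier iterate. By (3.2) and Proposition 3.4 with $\Omega=\mathbb R^n\setminus\bar S$,
$$\operatorname{dist}(J^kx,\bar S)\ge\varepsilon_0c_0d_0\,\mu^{-k},$$
where $\mu=\mu_{EP}$, or $\mu=\mu_{MP}$ in $(MP)$. Put $\theta=(1-t)/\mu$. The map $J^k$ is $(1-t)^{-k}$-Lipschitz, so for a small $c_1\in(0,1)$ independent of $k$,
$$Y_k+c_1\theta^kB\subset E_k\cap U .$$
Proposition 3.3(ii) now gives the bound.

(iii) In Examples 4.3 and 4.4, the solution set is stable and the origin is $q$-singular with aperture $\gamma$. Their exceptional sets lie in a subspace of dimension $n-q$. By (4.4) the rate $\theta_{MP}$ is attained, and by (4.5) the rate $\theta_{EP}$ is approached arbitrarily closely. ∎

When the complement of $\bar S$ has a component bounded by a circular cone, the volume bound needs no stability, and its constant is explicit.

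**Theorem 5.2.** *Assume (H), and let $G=J$. Suppose that a component $\Omega$ of $\Omega_\gamma$ is also a component of $\mathbb R^n\setminus\bar S$. For $(0,v)\in\Omega$, let $D_v=\{(u,v)\mid\|u\|\le\tau\|v\|\}$. Then*
$$\frac{\mathcal H^q(E_k\cap D_v)}{\mathcal H^q(D_v)}\ge\big(c_0\cos\gamma\;\theta^k\big)^q,\quad\forall k\ge1,$$
*with $\theta=\theta_{EP}$. In $(MP)$ this holds with $\theta=\theta_{MP}$.*

*Proof.* We have $\partial\Omega\subset\bar S$ and $\operatorname{dist}(w,\bar S)\le s\|w\|$ on $\Omega$. So Proposition 3.4 applies with $\Sigma=\{0\}$.

The map $J^k$ fixes the relative boundary of $D_v$. By Brouwer's theorem, its $u$-component vanishes at some point $x$ in the relative interior. By Proposition 3.4, the sequence from $x$ can leave $\Omega$ only by stopping at a nonzero point of $\partial\Omega$. Such points have $u\ne0$. Hence $x,\dots,J^kx$ lie in $\Omega$, and
$$\operatorname{dist}(J^kx,\bar S)=s\|J^kx\|\ge c_0s\|v\|\mu^{-k},\qquad\text{where }\mu=(1-t)/\theta.$$
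The open ball of radius $c_0s\|v\|\theta^k$ around $x$ therefore lies in $E_k$. It misses $\bar S$, so it also lies in $\Omega$. Comparing its radius with the radius $\tau\|v\|$ of $D_v$ proves the theorem. ∎

We can now answer the question raised by [16, Example 4.1].

**Corollary 5.1.** *Assume (H), let $G=J$, and suppose that $\bar S\subset\mathbb R^2$ is the boundary of an open quadrant $\Omega$ with vertex $0$. Then $\operatorname{vol}(E_k\cap\Omega\cap B)\ge c\theta^k$ for all $k\geq 1$, where $c>0$ depends only on $t$, and*
$$\theta=\frac{1-t}{1+2(1+\sqrt2)t}\ \text{ in general},\qquad\theta=\frac{2(1-t)}{3t+\sqrt{9t^2-4t+4}}\ \text{ in }(MP).$$
*Neither rate can be increased for this solution set.*

*Proof.* Apply Theorem 5.2 with $q=1$ and $\gamma=\pi/4$, and integrate over $v$. For optimality, restrict Examples 4.3 and 4.4 to $S=\operatorname{cl}\Omega$. Their solution set becomes $\partial\Omega$. The original proximal maps send $\operatorname{cl}\Omega$ into itself by Proposition 3.4, so the restriction does not change them there. ∎

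**Remark 5.1.** By (4.1), the objective of [16, Example 4.1] has rate $(1-t)/(1+t)$ in its quadrant. Here $\mu_{MP}>1+t$ and $\mu_{MP}=1+t+O(t^2)$. So that objective is optimal among programs to first order in $t$, but not for any fixed $t$. For $t=1/2$ its rate is $1/3$, whereas $\theta_{MP}\approx0.281$ and $\theta_{EP}\approx0.146$.

Theorem 5.1(i) and Proposition 3.1(i) show that finite termination forces some regularity of the solution set.

**Corollary 5.2.** *Assume (H), and let $\bar S$ be stable for $G$. Suppose that, near $z$, the set $\bar S$ is a topological manifold without boundary or a real analytic set, of dimension $q\ge1$ at $z$. If the iteration terminates from all points near $z$ outside an $\mathcal H^{n-q}$-null set, then $\hat N_{\bar S}(z)$ is a subspace of dimension $n-q$.*

**Corollary 5.3.** *Let $G=J$ and fix $t\in(0,1)$. Among all semialgebraic programs $(MP)$ with the given solution set, the least Hausdorff dimension of $E$ is:*

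1. *$n-1$ for the complementarity set $L^m\subset\mathbb R^n$, where $n=2m$;*
2. *$n-1$ for the vectors in $\mathbb R^n$ with at most $r$ nonzero entries, where $1\le r<n$;*
3. *$n-2$ for the real $m\times l$ matrices of rank at most $r$, where $1\le r<m\le l$ and $n=ml$.*

*Proof.* Examples 4.1 and 4.2 give the upper bounds. Stability holds by Remark 2.1, so the lower bounds in cases 2 and 3 follow from Example 4.2 and Theorem 5.1(i).

For case 1, let $\Sigma=\{(0,0,a_2,0,\dots,a_m,0)\mid a_i>0\}$. For $z\in\Sigma$, let $\delta(z)$ be the largest $\delta\le1$ allowed in Proposition 3.2(ii). This is a positive semialgebraic function on $\Sigma$, so it is continuous at some point $z$. Choose an open ball $V$ around $z$ on which the coordinates $a_i$ stay positive, and whose diameter is less than $\delta(z')$ for all $z'\in\Sigma\cap V$. Let $U_0$ be an open ball around $z$ such that sequences starting in it stay in $V$. Put
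$$O=\{x\in U_0\mid Jx\notin\Sigma\},\qquad W=\{x\mid x_1\ne x_2\}.$$
These sets are open. Proposition 3.2(ii) gives $\pi(O\setminus E)\subset(\bar S\cap V)\setminus\Sigma\subset W$.

For small $\varepsilon>0$, the solutions $z+\varepsilon e_1$ and $z+\varepsilon e_2$ lie in different components of $W$. Let $x$ lie on the segment between them, and let $z'\in\Sigma$. Then $x-z'$ is a nonzero sum of vectors of $T_{\bar S}(z')$, so it does not belong to $\hat N_{\bar S}(z')$. By Proposition 3.2(i), $Jx\ne z'$. The segment therefore lies in $O$, and Proposition 3.3(i) with $q=1$ gives $\mathcal H^{n-1}(E)>0$. ∎

## 6 Conclusion

Under (H) and stability, a $q$-singular solution forces a set of nonterminating starting points of dimension at least $n-q$. No refinement of augmented weak sharpness can remove this set. Under the aperture condition, the termination time of the proximal point method also has at least a geometric tail, and we have found the optimal rate for programs and for general equilibrium problems. The examples show that these limits are sharp, and in Examples 4.1–4.3 augmented weak sharpness holds for almost every starting point. We have not determined the optimal tail rate for gradient projection, nor for sparse and low-rank solution sets in general.
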